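# No-Regret Tuning Costs LinUCB a Factor of $d$: Tight Bounds for Auto Tuning Hyper-parameters on a Shared History

Claude

*Autonomous unpublished manuscript*

## Abstract

The Syndicated Bandits framework of Ding et al. tunes LinUCB by running EXP3 over candidate hyper-parameters that share one history. Its analysis rests on the guarantee that the tuner earns almost as much as each candidate would have earned on that history. We show that this guarantee is incompatible with optimal regret. Suppose one candidate exploration parameter is smaller than the theoretical value by a polylogarithmic factor. Then, without warm-up, every tuner that stays within $B$ of the candidates has worst-case regret $\tilde\Omega(\min\{T,d^2T/B\})$ in dimension $d$, whatever the other candidates are. For Syndicated Bandits this is $\tilde\Omega(\min\{T,d^2\sqrt T\})$, while LinUCB with the theoretical parameter has regret $\tilde O(d\sqrt T)$. We extend the bound to every warm-up length and give a tuner that matches it up to logarithmic factors. We also construct an instance on which each candidate alone has regret $O(\sqrt T)$ and the tuned algorithm has linear regret.

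## 1 Introduction

In a linear contextual bandit, a player repeatedly picks one of several $d$-dimensional feature vectors and observes a noisy linear reward. LinUCB picks the vector that maximizes the estimated reward plus $\alpha$ times a confidence width. With the theoretical exploration parameter $\alpha(T)\asymp\sqrt{d\log T}$, its regret over $T$ rounds is $\tilde O(d\sqrt T)$ [2]. This rate is minimax optimal up to logarithms.

Much smaller values of $\alpha$ often work better in practice. Ding et al. [1] therefore let EXP3 draw $\alpha$ from a tuning set $J$ at every round. Their Syndicated Bandits framework adds one EXP3 learner for each further hyper-parameter, such as the regularization parameter $\lambda$. The key step of their analysis bounds the *tuning regret* by $O(\sqrt{|J|T\log|J|})$. This is the reward lost against any single candidate evaluated on the shared history. They deduce regret $\tilde O(T^{2/3})$ after a random warm-up, and the optimal rate when *every* candidate is at least $\alpha(T)$.

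The last condition excludes the small values that motivate tuning. One would like to put both small values and $\alpha(T)$ into $J$, keep the tuning regret small, and still have the optimal worst-case rate.

In this work, we show that no tuner can do this, and we determine the price. Let $B$ bound the tuning regret, let $T_1$ be the warm-up length, and let $\sigma_0$ be the eigenvalue constant of [1]. If $J$ contains a small candidate and its largest element is $\alpha(T)$, the best possible worst-case regret is

$$
\tilde\Theta\left(T_1+T\min\left\{1,\ \frac{d^2}{B},\ \sqrt{\frac{d}{\sigma_0T_1}}\right\}\right). \tag{1}
$$

This holds for all $B$ from a constant multiple of the EXP3 bound up to $d\sqrt T$. The lower bound allows the tuner to see all features and rewards, and to tune $\lambda$ as well. At dimension about $T^{1/4}$ it yields an instance on which Syndicated Bandits without warm-up has linear regret. On the same instance, choosing $\alpha$ by a fair coin gives regret $\tilde O(\sqrt T)$. A separate example shows that a tuner with small tuning regret can be far worse than its *worst* candidate.

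## 2 Related work

Online tuning on a shared history was proposed in [3], analyzed in [1], and extended to continuous tuning sets in [4]. We know of no earlier lower bound in terms of the tuning regret. Sharma and Suggala [5] show that, in multi-armed bandits, no tuner has a regret ratio tending to one against the best UCB width on all instances. Our separation is polynomial.

The closest trade-offs concern regret $B$ against a *fixed* arm. The worst-case regret is then of order $KT/B$ with $K$ arms [6]. On the unit ball it is $dT/B$ for $B\le\sqrt T$, up to logarithms [7]. Cutkosky et al. [7] note that black-box corralling [8] would give $d^2\sqrt T$ at $B=\sqrt T$, and they avoid this loss by using the linear structure. Related frontiers are known for model selection [9, 10]. Our benchmark learns from the tuner's own data, like the free rider of [11]. The tuner can mislead it and gain reward against it, and a lower bound has to control these gains.

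Exploration parameters that stay small can give linear regret [12, 13], although positive ones give sublinear regret on curved action sets [13]. These failures do not apply to a tuner that may select $\alpha(T)$. Indeed, occasional optimistic rounds preserve gap-dependent guarantees [12, 14], and our upper bound uses this interleaving idea.

Oh and Lee [15] prove a lower bound $\Omega(\min\{T,d\sqrt T,d^2/\Delta\})$ for all algorithms on instances with gap $\Delta$. Our Lemma 1 adapts their idea of dominating the likelihoods of exponentially many instances by one reference law. We use online gradient descent to build that law for Bernoulli rewards. The new steps are Lemmas 2 and 3, which lead to regret $\Omega(\Delta T)$ on instances that LinUCB solves with regret $\tilde O(d^2/\Delta)$.

**Notations:** We write $\|x\|_A=\sqrt{x^\top Ax}$ and $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. Unlike in [1], they do not hide $d$ or $\sigma_0$ in our results.

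## 3 Preliminaries

We use the linear model of [1]. At round $t$ the player sees a list $\mathcal A_t=(x_{t,a})_{a\in[K]}$ of vectors in the unit ball of $\mathbb R^d$. The lists are IID and may contain repeated vectors. The player pulls $X_t\in\mathcal A_t$ and observes $Y_t\in[0,1]$ with conditional mean $\mu(X_t)=X_t^\top\theta^*$, where $\|\theta^*\|\le1$. The regret is

$$R(T)=\sum_{t=1}^T\Big[\max_{x\in\mathcal A_t}\mu(x)-\mu(X_t)\Big].$$

Let $\mathcal I(d,\sigma_0)$ be the class of such instances, with any finite $K$, that satisfy $\lambda_{\min}\big(\mathbb E[\frac1K\sum_ax_{t,a}x_{t,a}^\top]\big)>\sigma_0$. Taking traces shows that $\sigma_0<1/d$.

Let $J\subset[0,\infty)$ have smallest element $\alpha_0$, and let $\Lambda\subset(0,1]$ be finite. A **tuner** pulls uniformly random arms in the first $T_1$ rounds. In each later round it chooses $(\alpha_t,\lambda_t)\in J\times\Lambda$ by an arbitrary randomized rule, which may use the whole history and $\mathcal A_t$. For warm-up rounds put $\lambda_t=\max\Lambda$. With $V_t=\lambda_tI+\sum_{s<t}X_sX_s^\top$, define the estimate, the width and the error

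$$
\hat\mu_t(x)=x^\top V_t^{-1}\sum_{s<t}X_sY_s,\qquad w_t(x)=\|x\|_{V_t^{-1}},\qquad \varepsilon_t(x)=\hat\mu_t(x)-\mu(x).
$$

Let $X_t(\alpha)$ be the first arm in $\mathcal A_t$ that maximizes the index $\hat\mu_t(x)+\alpha w_t(x)$. After the warm-up the tuner pulls $X_t=X_t(\alpha_t)$. Adding the two optimality inequalities gives, as observed in [1],

$$
w_t(X_t(\alpha))\le w_t(X_t(\alpha'))\qquad\text{whenever }\alpha\le\alpha'. \tag{2}
$$

The **tuning regret** against $\alpha\in J$, called Quantity (B) in [1], is

$$
\mathbb E\sum_{t=T_1+1}^T\big[\mu(X_t(\alpha))-\mu(X_t)\big]. \tag{3}
$$

A **$B$-tuner** is a tuner for which (3) is at most $B$ for every $\alpha\in J$ and every instance in $\mathcal I(d,\sigma_0)$.

We use three known facts. The first two concern ridge regression with a fixed $\lambda$ in dimension $q\ge2$.

* **(F1)** [2, Theorem 2]. With probability at least $1-\delta$, for all $t\le T$ and all $x$,
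$$|\varepsilon_t(x)|\le\Big(\tfrac12\sqrt{q\log((1+T/\lambda)/\delta)}+\sqrt\lambda\Big)w_t(x).$$
The theoretical parameter $\alpha(T)$ is this coefficient at $q=d$, $\lambda=1$, $\delta=1/T$.
* **(F2)** [2, Lemmas 10 and 11]. We have $\sum_t\log(1+w_t(X_t)^2)\le q\log(1+T/\lambda)$. Since $w^2/(1+w^2)\le\log(1+w^2)$ and $w^2\le1/\lambda$, it follows that $\sum_tw_t(X_t)^2\le(1+1/\lambda)\,q\log(1+T/\lambda)$.
* **(F3)** [16], [1, Lemma 1]. Run EXP3, tuned for horizon $T$, on $n\ge2$ actions for at most $T$ rounds. Suppose each reward vector lies in $[0,1]^n$ and is independent of the current draw given the past. Then the expected regret against each action is at most $B_0:=2\sqrt{(e-1)nT\log n}$.

By (F3), Algorithm 1 of [1] is a $B_0$-tuner with $n=|J|$. So is their Algorithm 2 applied to $(\alpha,\lambda)$, because it draws $\lambda_t$ and $\alpha_t$ independently given the past.

## 4 A lower bound for every no-regret tuner

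The hard instance hides one good arm among exponentially many. Finding it takes many unsuccessful pulls, and LinUCB makes that many only if it is run with a large exploration parameter. A large parameter also sends it to a separate group of decoys, which the small candidate avoids.

Let $d=k+m+3$ with $k\ge1$ and $m\ge96$. Let $0<\Delta\le1/56$ and $0<\sigma_0\le1/(20d)$. Fix an orthonormal basis $u_1,u_2,u_3,f_1,\dots,f_k,g_1,\dots,g_m$.

Choose $M=\lfloor e^{m/16}\rfloor$ vectors $v_j$ of the form $m^{-1/2}\sum_r\pm g_r$ with $|v_i^\top v_j|\le1/2$ for $i\ne j$. They exist because, with random signs, each pair fails with probability at most $2e^{-m/8}$. Put $\mathcal V=\{v_1,\dots,v_M\}\cup\{\pm g_r:r\in[m]\}$. Instance $j\in[M]$ has parameter

$$
\theta^*=\tfrac14u_1+\sqrt2\big(\tfrac14-6\Delta\big)u_2+\sqrt2\big(\tfrac14-3\Delta\big)u_3+4\sqrt2\,\Delta v_j,
$$

whose norm is less than one. Its arms are as follows.

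| Arm | Feature | Mean reward | Reward law |
|---|---|---|---|
| null arm | $0$ | $0$ | deterministic |
| safe arm | $u_1$ | $1/4$ | deterministic |
| decoy pair $i\in[k]$ | $(u_2\pm f_i)/\sqrt2$ | $1/4-6\Delta$ | deterministic |
| code arm $v\in\mathcal V$ | $(u_3+v)/\sqrt2$ | $1/4-3\Delta+4\Delta\,v^\top v_j$ | Bernoulli |

The *best arm* is the code arm $v_j$, with mean $1/4+\Delta$. The other code arms are *wrong*, and their means lie in $[1/4-5\Delta,\,1/4-\Delta]$.

With probability $1/2$, the list $\mathcal A_t$ consists of $K$ copies of the safe arm. Otherwise it is the *full list*, which contains every arm and does not depend on $j$. We choose its multiplicities so that a uniformly random entry is:

* the null arm with probability at least $1/2$;
* any given decoy, or any given code arm $\pm g_r$, with probability at least $3\sigma_0$;
* a decoy or a code arm with total probability at most $7d\sigma_0$.

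This is possible since $6(k+m)\sigma_0<7d\sigma_0<1/2$. The two outer products of pair $i$ sum to $u_2u_2^\top+f_if_i^\top$, and those of the code arms $\pm g_r$ sum to $u_3u_3^\top+g_rg_r^\top$. Hence the second moment matrix is at least $\frac32\sigma_0I$, and every instance lies in $\mathcal I(d,\sigma_0)$.

### 4.1 Regret analysis

Let $N_*$ count the pulls of the best arm, and let $W$ count the pulls of wrong code arms. The first lemma says that finding the best arm takes on the order of $m^2/\Delta^2$ wrong pulls.

**Lemma 1.** *Let $H=2^{-21}m^2/\Delta^2$, and let $N\in[1,H]$ be an integer. If $j$ is uniform on $[M]$, every algorithm satisfies $\mathbb P(W<N,\ N_*\ge N)\le1/10$.*

Next we show that a tuner cannot make these pulls without visiting the decoys. Let $\gamma=C_0m\log T$, where $C_0\ge1$ depends only on $\Lambda$ and is fixed in Lemma 4 of the Appendix. Call a round *early* if the safe arm was pulled fewer than $1/\Delta$ times before it. Let $Z$ count the rounds of at least one of these three kinds:

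* warm-up rounds that pull a decoy or a code arm;
* early rounds;
* rounds that pull a code arm with $\varepsilon_t(X_t)\ge\Delta/4$.

For real $h\ge\Delta^{-2}$, let $\mathcal D_h$ be the event that every decoy pair receives at least $h$ pulls.

**Lemma 2.** *For every tuner and every $j$, we have $\mathbb EZ\le4d\sigma_0T_1+20\gamma/\Delta^2$. Outside $\mathcal D_h$, we have $W\le Z+1600\gamma h$.*

The third lemma charges the decoy pulls to the tuning regret. The term $68\gamma^2/\Delta$ bounds everything that the tuner can win back from the small candidate over the whole horizon.

**Lemma 3.** *If $\alpha_0\le\sqrt\gamma$, then for every tuner and every $j$ the tuning regret against $\alpha_0$ is at least*

$$
\Delta\big(kh\,\mathbb P(\mathcal D_h)-\mathbb EZ\big)-\frac{2k(1+\alpha_0)^2+68\gamma^2}{\Delta}.
$$

We take $k$ larger than $m$ by a polylogarithmic factor, so that the cost of the decoys dominates. Combining the lemmas gives our main result. All proofs are in the Appendix.

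**Theorem 1.** *For every finite $\Lambda\subset(0,1]$ there is $c>0$ with the following property. Let $3\le d\le T$, $0<\sigma_0\le1/(20d)$, $B>0$ and $0\le T_1\le T$. Suppose that*

$$
1+\min J\le c\sqrt d/\log^2T. \tag{4}
$$

*Then every $B$-tuner has an instance in $\mathcal I(d,\sigma_0)$ on which*

$$
\mathbb E[R(T)]\ge c\left(T_1+T\min\left\{1,\ \frac{d^2}{B\log^4T},\ \frac1{\log^3T}\sqrt{\frac d{\sigma_0T_1}}\right\}\right).
$$

*The last entry of the minimum is $+\infty$ when $T_1=0$.*

**Remark 1.** Fix $n$ and take $T_1=0$. If $\min J=\alpha(T)$, the proof of Theorem 1(2) in [1] gives regret $\tilde O(d\sqrt T)$. Adding a single candidate that satisfies (4) raises the worst-case regret to $\tilde\Omega(\min\{T,d^2\sqrt T\})$. So, once the dimension is tracked, the condition on the smallest candidate in that theorem is necessary up to a factor $O(\log^{5/2}T)$.

## 5 A two-layer tuner that attains the lower bound

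Suppose $1\in\Lambda$, $|J|=n\ge2$ and $\bar\alpha:=\max J\ge\alpha(T)$. We change the two-layer structure of [1] so that EXP3 cannot switch off the largest candidate.

> **Algorithm 1.** Input: $T$, $T_1$, $J$ and $p\in(0,1]$.
> 1. Pull uniformly random arms for $T_1$ rounds. Use $\lambda_t=1$ throughout.
> 2. In each later round, toss an independent coin with heads probability $p$.
> 3. On heads, use $\alpha_t=\bar\alpha$. On tails, draw $\alpha_t$ from EXP3 and update EXP3 with $Y_t$.
> 4. In both cases, add $(X_t,Y_t)$ to the shared history.

### 5.1 Regret analysis

Let $R_0=2\bar\alpha\sqrt{2dT\log(1+T)}$, the usual regret bound for LinUCB with parameter $\bar\alpha$. By (2), the width of the arm preferred by $\bar\alpha$ controls the regret of every candidate. That arm is pulled with probability at least $p$.

**Theorem 2.** *Let $4\le d\le T$. On $\mathcal I(d,\sigma_0)$, Algorithm 1 has the following guarantees.*

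1. *The tuning regret is at most $B_0+\sqrt p\,R_0+1$.*
2. *$\mathbb E[R(T)]\le T_1+2+\min\big\{R_0/\sqrt p,\ \bar\alpha T\sqrt{8/(\sigma_0T_1)}\big\}$.*
3. *If every suboptimal arm has gap at least $\Delta$, then $\mathbb E[R(T)]\le T_1+1+R_0^2/(pT\Delta)$.*

*Parts 2 and 3 hold for any rule that chooses from $J$ on tails.*

Taking $\sqrt p=B/(3R_0)$ and comparing with Theorem 1 gives the following.

**Corollary 1.** *In the setting of Theorems 1 and 2, suppose $\max J=\alpha(T)$ and $3B_0\le B\le d\sqrt T$. Then the minimax regret of $B$-tuners on $\mathcal I(d,\sigma_0)$ is given by (1). With the best choice of $T_1$, it is*

$$
\tilde\Theta\Big(\min\big\{T,\ d^2T/B,\ (d/\sigma_0)^{1/3}T^{2/3}\big\}\Big).
$$

**Remark 2.** The last term is the $\tilde O(T^{2/3})$ bound of [1] with its dependence on $d$ and $\sigma_0$ written out. Take $n$ fixed, $\sigma_0=1/(20d)$ and $T^{1/8}\le d\le\sqrt T$. Then no tuner with tuning regret $O(\sqrt T)$ improves that bound by more than logarithmic factors, even though $\alpha(T)\in J$.

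**Remark 3.** Take $J=\{0,\alpha(T)\}$ and $d=\lceil T^{1/4}\log^2T\rceil$. Let $T_1=0$, as in the experiments of [1]. With $B=B_0$, the proof of Theorem 1 chooses a constant gap $\Delta$, so each of the two algorithms of [1] has an instance with regret $\Omega(T)$. On that instance, part 3 of Theorem 2 gives regret $O(\sqrt T\log^6T)$ for $\alpha(T)$ alone and for a fair coin between the two candidates.

## 6 An example where tuning is worse than every candidate

One might expect a tuner at least to match its worst candidate. It need not, because (3) ignores how a candidate would have changed the history. This is a concrete case of the gap between external regret and policy regret [17].

We use noiseless rewards and $\lambda=1$. With noise level zero and $\|\theta^*\|\le 1$, the theoretical parameter of [1] equals $1$.

**Theorem 3.** *Let $J=\{0,1\}$, $\Lambda=\{1\}$, $T_1=0$ and $1\le B\le T/100$. There is a noiseless instance of dimension $O(B)$ with the following properties.*

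1. *Each candidate, run alone, has expected regret $O(B)$.*
2. *Suppose a tuner has tuning regret at most $B$ against both candidates on this instance, at every horizon $t\le T$. Then $\mathbb E[R(T)]\ge T/120$, even if the tuner knows the instance.*

By (F3), this applies to the two-layer algorithm of [1] with $B=B_0=O(\sqrt T)$, for large $T$. Keeping up with candidate 1 forces the tuner to discover a mediocre arm, which then traps candidate 0. Keeping up with candidate 0 prevents the tuner from exploring enough to escape.

## 7 Conclusion

We determined the regret of tuned LinUCB, up to logarithmic factors, as a function of the tuning regret and the warm-up length. Without warm-up, the guarantee that EXP3 provides costs a factor $d$ in worst-case regret, and no other top layer avoids this. Theorem 1 requires $d$ to be at least of order $\log^4T$, and it uses exponentially many arms. Its constants are not optimized. We have not determined the trade-off for few arms or for LinTS.

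## A Appendix

### A.1 Useful Lemmas

**Lemma 4.** *There is $C_0\ge1$, depending only on $\Lambda$, such that the following hold with $\gamma=C_0m\log T$, for $T\ge3$, every instance of Section 4 and every tuner.*

* *(a) $|\varepsilon_t(x)|\le w_t(x)$ for all $t$ and all decoys $x$.*
* *(b) The sum of $w_t(X_t)^2$ over rounds that pull the safe arm or a code arm is at most $\gamma$.*
* *(c) The sum of $\varepsilon_t(X_t)^2$ over rounds that pull a code arm has expectation at most $\gamma$.*
* *(d) With probability at least $1-1/T$, we have $|\varepsilon_t(x)|\le\sqrt\gamma\,w_t(x)$ for all $t$ and all code arms $x$.*

*Proof.* The safe arm, the decoys and the code arms lie in three orthogonal subspaces. So $V_t$ is block diagonal, and each block carries its own ridge regression. We prove the claims for the regression with each fixed $\lambda\in\Lambda$ on the actual history. Summing over $\Lambda$ then gives (b) and (c), and a union bound gives (d).

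In a noiseless block, $\varepsilon_t(x)=-\lambda x^\top V_t^{-1}\theta^*$. By Cauchy–Schwarz its absolute value is at most $\sqrt\lambda\,w_t(x)$, which proves (a). Part (b) is (F2) with $q=m+2$. Part (d) is (F1) with $q=m+1$ and $\delta=1/(T|\Lambda|)$.

For (c) we use the least-squares recursion of [18]. Work in the code block, with ridge estimate $\hat\theta_t$, and let $Q_t=\|\hat\theta_t-\theta^*\|_{V_t}^2$. At a code pull write $w=w_t(X_t)$, $\varepsilon=\varepsilon_t(X_t)$ and $\eta=Y_t-\mu(X_t)$. The vector $V_t(\hat\theta_t-\theta^*)$ increases by $\eta X_t$, so the Sherman–Morrison formula gives

$$
Q_{t+1}=Q_t+\frac{-\varepsilon^2+2\eta\varepsilon+\eta^2w^2}{1+w^2}.
$$

Other rounds leave $Q_t$ unchanged. The noise $\eta$ has conditional mean zero and variance at most $1/4$. Since $Q_1\le1$ and $Q_{T+1}\ge0$, (F2) yields

$$
\mathbb E\sum\frac{\varepsilon^2}{1+w^2}\le1+\tfrac14(m+1)\log(1+T/\lambda).
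$$

Finally, $1+w^2\le1+1/\lambda$. ∎

We also need three elementary estimates. First, an arm that has been pulled $\nu$ times has $w_t^2\le1/\nu$.

Second, suppose decoy pair $i$ has received $\nu$ pulls and $b$ belongs to it. Cauchy–Schwarz gives

$$
w_t(b)^2\ge\frac{(b^\top f_i)^2}{f_i^\top V_tf_i}=\frac{1/2}{\lambda_t+\nu/2}\ge\frac1{\nu+2}. \tag{5}
$$

Third, call a round *regular* if it comes after the warm-up, is not early, and has the full list. After $\nu$ pulls the safe arm has estimate $\nu/(4(\nu+\lambda_t))$. In a regular round this lies in $[1/4-\Delta/4,\,1/4]$. Hence, in a regular round,

$$
\hat\mu_t(X_t(\alpha))+\alpha\,w_t(X_t(\alpha))\ge\tfrac14-\tfrac\Delta4\qquad\text{for all }\alpha\ge0. \tag{6}
$$

In particular, no candidate chooses the null arm in a regular round.

### A.2 Proof of Lemma 1

Stop the interaction after the $2N$-th code pull or after round $T$, whichever comes first. Let $E_j$ be the event that, by then, $v_j$ is the first code arm to have received $N$ pulls. These events are disjoint. On instance $j$, the event $\{W<N,\ N_*\ge N\}$ is contained in $E_j$.

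For $z$ in the unit ball of $\mathrm{span}(g_1,\dots,g_m)$, put

$$\pi_z(v)=\tfrac14-3\Delta+4\Delta\,v^\top z\in[1/8,1/2].$$

If the $i$-th code pull is arm $v$ and has reward $y$, let

$$
L_i(z)=-y\log\pi_z(v)-(1-y)\log(1-\pi_z(v)).
$$

This function is convex, and its gradient has norm at most $G=32\Delta$. Run projected online gradient descent on the unit ball, from $z_1=0$ and with step size $1/(G\sqrt{2N})$. Its standard guarantee [19] is that, for every sequence of at most $2N$ such losses and every $\|z\|\le1$,

$$
\sum_i\big(L_i(z_i)-L_i(z)\big)\le G\sqrt{2N}\le32\Delta\sqrt{2H}=m/32.
$$

The iterate $z_i$ depends only on earlier observations. So we may define a law $\mathbb Q$ of the stopped interaction in which the $i$-th code pull has reward Bernoulli$(\pi_{z_i}(v))$ and everything else is unchanged. This law does not depend on $j$.

Let $\mathbb P_j$ be the law on instance $j$. The lists, the algorithm's choices and the deterministic rewards cancel in the likelihood ratio, so

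$$
\frac{d\mathbb P_j}{d\mathbb Q}=\exp\sum_i\big(L_i(z_i)-L_i(v_j)\big)\le e^{m/32}.
$$

Therefore $\frac1M\sum_j\mathbb P_j(E_j)\le e^{m/32}/M\le2e^{-m/32}\le1/10$, since $m\ge96$. ∎

### A.3 Proof of Lemma 2

The warm-up makes at most $4d\sigma_0T_1$ decoy or code pulls in expectation. The list forces the safe arm with probability $1/2$ in each round, so the expected number of early rounds is at most $2\lceil1/\Delta\rceil\le4/\Delta$. By Lemma 4(c), the expected number of code pulls with $\varepsilon_t(X_t)\ge\Delta/4$ is at most $16\gamma/\Delta^2$. Adding these proves the bound on $\mathbb EZ$.

Suppose $\mathcal D_h$ fails. By (5), some decoy $b$ has $w_t(b)^2\ge1/(h+2)\ge1/(3h)$ in every round.

Consider a wrong pull that is not counted by $Z$. Its round is regular and $\varepsilon_t(X_t)<\Delta/4$. Writing $w=w_t(X_t)$, its index is less than

$$
\tfrac14-\tfrac34\Delta+\alpha_tw.
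$$

Comparing with (6) gives $\alpha_tw>\Delta/2$. There are two cases.

* If $\alpha_t\le2$, then $w^2\ge\Delta^2/16\ge1/(16h)$.
* If $\alpha_t>2$, then by Lemma 4(a) the index of $b$ is at least $\frac14-6\Delta+\frac12\alpha_tw_t(b)$. Since $X_t$ maximizes the index,
$$\tfrac12\alpha_tw_t(b)\le\alpha_tw+\tfrac{21}4\Delta\le\tfrac{23}2\alpha_tw.$$
Thus $w^2\ge w_t(b)^2/529\ge1/(1587h)$.

In both cases $w^2\ge1/(1600h)$. By Lemma 4(b), there are at most $1600\gamma h$ such pulls. ∎

### A.4 Proof of Lemma 3

For $t>T_1$ let $\tilde X_t=X_t(\alpha_0)$ and $D_t=\mu(\tilde X_t)-\mu(X_t)$. By (2), $w_t(\tilde X_t)\le w_t(X_t)$. Rounds without the full list have $D_t=0$. We treat the positive and negative terms separately.

**Positive terms.** On $\mathcal D_h$ there are at least $kh$ decoy pulls. At most $Z$ decoy pulls occur outside regular rounds. In a regular round, a decoy pull has $D_t\ge\Delta$ unless $\tilde X_t$ is also a decoy.

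In that exceptional case, (6) and Lemma 4(a) give $(1+\alpha_0)w_t(\tilde X_t)\ge5\Delta$. Hence $w_t(X_t)\ge5\Delta/(1+\alpha_0)$. Each of the $2k$ decoys can be pulled with such a width at most

$$1+\frac{(1+\alpha_0)^2}{25\Delta^2}\le\frac{(1+\alpha_0)^2}{\Delta^2}$$

times. It follows that

$$
\mathbb E\sum_t\max\{D_t,0\}\ge\Delta\big(kh\,\mathbb P(\mathcal D_h)-\mathbb EZ\big)-\frac{2k(1+\alpha_0)^2}{\Delta}.
$$

**Negative terms.** Since $|D_t|\le1$, early rounds contribute at most $4/\Delta$ in expectation. The failure event of Lemma 4(d) contributes at most $1$.

Now work on the event of Lemma 4(d), and consider a regular round with $D_t<0$. Neither arm is null, so $D_t\ge-7\Delta$ and $X_t$ is the safe arm or a code arm. We claim that $w_t(X_t)\ge\Delta/(3\sqrt\gamma)$.

* Suppose $\tilde X_t$ is a decoy or a wrong code arm. Its index under $\alpha_0$ is at most $\frac14-\Delta+2\sqrt\gamma\,w_t(\tilde X_t)$. By (6), $w_t(\tilde X_t)\ge3\Delta/(8\sqrt\gamma)$, and the claim follows.
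* Otherwise $\tilde X_t$ is the safe arm and $X_t$ is the best arm. The safe arm maximizes the index under $\alpha_0$ and has no larger width than $X_t$. So $\hat\mu_t(X_t)\le\hat\mu_t(\tilde X_t)\le1/4$, which gives $\sqrt\gamma\,w_t(X_t)\ge|\varepsilon_t(X_t)|\ge\Delta$.

By Lemma 4(b), there are at most $9\gamma^2/\Delta^2$ such rounds. Therefore

$$
\mathbb E\sum_t\max\{-D_t,0\}\le\frac4\Delta+1+\frac{63\gamma^2}\Delta\le\frac{68\gamma^2}\Delta .
$$

Subtracting this from the bound on the positive terms proves the lemma. ∎

### A.5 Proof of Theorem 1

**Parameters.** Write $\ell=\log T$ and $\kappa=2^{-21}$. For a constant $c_1\le1/4$, set

$$
m=\lfloor c_1d/\ell^3\rfloor,\qquad k=d-m-3,\qquad A=\frac{\kappa m^2}{6400\gamma}=\frac{\kappa m}{6400C_0\ell}.
$$

Condition (4) implies $d\ge\ell^4/c^2$. If $c$ is small relative to $c_1$, we therefore have $m\ge c_1d/(2\ell^3)$ and $k\ge d/2$. We require

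$$
kA\ge1360\gamma^2\qquad\text{and}\qquad A\ge40(1+\alpha_0)^2. \tag{7}
$$

The first inequality says $k\ge Cm\ell^3$ for a constant $C$ that depends only on $C_0$. We fix $c_1$ small enough for this to hold. Then $A\asymp d/\ell^4$, so the second inequality follows from (4) once $c$ is small enough.

Since $A\le m/6400\le\gamma/6400$, (7) implies $m\ge96$, $\alpha_0\le\sqrt\gamma$ and $k\ge6400\gamma$. Now choose

$$
\Delta=\min\left\{\frac1{56},\ \frac{kA}{20B},\ m\sqrt{\frac{\kappa}{160\,d\sigma_0T_1}}\right\},\qquad h=\frac A{\Delta^2}=\frac H{6400\gamma}.
$$

Up to constants depending only on $\Lambda$, this $\Delta$ equals the minimum in Theorem 1. Also $h\ge\Delta^{-2}$ and $kh\ge H\ge4$.

**A $B$-tuner makes few wrong pulls.** Fix $j$. By Lemma 2 and the choice of $\Delta$,

$$\mathbb EZ\le\frac H{40}+\frac H{320A}\le\frac H{20}.$$

Together with (7), this shows that each of

$$
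B,\qquad\Delta\,\mathbb EZ,\qquad\frac{2k(1+\alpha_0)^2}\Delta,\qquad\frac{68\gamma^2}\Delta
$$

is at most $kA/(20\Delta)=kh\Delta/20$. Lemma 3 then gives $\mathbb P(\mathcal D_h)\le1/5$. Markov's inequality gives $\mathbb P(Z\ge H/2)\le1/10$. Since $1600\gamma h=H/4$, Lemma 2 yields

$$
\mathbb P(W<3H/4)\ge7/10. \tag{8}
$$

**Regret.** Let $F$ be the number of rounds with the full list. In such a round every arm but the best loses at least $\Delta$, so

$$R(T)\ge\Delta\max\{W,\ F-N_*\}.$$

Hoeffding's inequality gives $\mathbb P(F<T/4)\le e^{-T/8}\le1/10$, as $T\ge d\ge96$. Draw $j$ uniformly and apply Lemma 1 with $N=\lfloor\min\{H,T/8\}\rfloor$. With probability at least $4/5$,

$$
F\ge T/4\quad\text{and}\quad(W\ge N\ \text{ or }\ N_*<N). \tag{9}
$$

* If $H\le T/8$, then $N\ge3H/4$. The events in (8) and (9) hold together with probability at least $1/2$. They imply $N_*<T/8$, and hence $R(T)\ge\Delta T/8$.
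* If $H>T/8$, then $N\ge T/16$, and (9) alone implies $R(T)\ge\Delta T/16$.

In both cases some $j$ has $\mathbb E[R(T)]\ge\Delta T/20$.

Finally, each warm-up round pulls the null arm with probability at least $1/4$, and then loses at least $1/4$. So the same instance has $\mathbb E[R(T)]\ge T_1/16$. Averaging the two bounds, and decreasing $c$ if necessary, completes the proof. ∎

### A.6 Proof of Theorem 2

For $t>T_1$ let $U_t=X_t(\bar\alpha)$ and $\omega_t=w_t(U_t)$. Let $r_t$ be the regret of round $t$. By (F1), with probability at least $1-1/T$ we have $|\varepsilon_t(x)|\le\bar\alpha w_t(x)$ for all $t$ and $x$. The complement adds at most $1$ to each expectation below. On this event, whichever $\alpha_t\in J$ is used,

$$
\begin{aligned}
\max_{x\in\mathcal A_t}\mu(x)&\le\hat\mu_t(U_t)+\bar\alpha\omega_t\\
&\le\hat\mu_t(X_t)+\alpha_tw_t(X_t)+(\bar\alpha-\alpha_t)\omega_t\\
&\le\mu(X_t)+2\bar\alpha\omega_t.
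\end{aligned}
$$

The second step uses the optimality of $X_t$ under $\alpha_t$, and the third uses (2). Thus $r_t\le2\bar\alpha\omega_t$.

The coin of round $t$ is independent of $\omega_t$, and $X_t=U_t$ on heads. So (F2) gives

$$
p\,\mathbb E\sum_{t>T_1}\omega_t^2\le2d\log(1+T). \tag{10}
$$

By Cauchy–Schwarz, $2\bar\alpha\,\mathbb E\sum_{t>T_1}\omega_t\le R_0/\sqrt p$.

**Part 1.** A heads round contributes at most $r_t$ to (3). So these rounds contribute at most

$$1+2\bar\alpha p\,\mathbb E\sum_{t>T_1}\omega_t\le1+\sqrt p\,R_0.$$

Conditionally on all the coins, (F3) bounds the contribution of the tails rounds by $B_0$.

**Part 2.** The bound with $R_0/\sqrt p$ follows by summing $r_t\le2\bar\alpha\omega_t$. For the other bound, note that $\bar\alpha^2\ge2\log T\ge\log(dT)$. If $\sigma_0T_1<8\log(dT)$, the claimed bound exceeds $T$ and there is nothing to prove.

Otherwise apply the matrix Chernoff bound [20] to the IID warm-up arms:

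$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{t\le T_1}X_tX_t^\top\Big)\le\frac{\sigma_0T_1}2\Big)\le de^{-\sigma_0T_1/8}\le\frac1T.$$

Outside this event, $\omega_t\le\sqrt{2/(\sigma_0T_1)}$ for all $t>T_1$, and summing gives the claim. This is the warm-up argument of [1].

**Part 3.** The gap assumption gives $r_t\le r_t^2/\Delta\le4\bar\alpha^2\omega_t^2/\Delta$. Now apply (10). ∎

### A.7 Proof of Theorem 3

Let $k=\lceil1400B\rceil$ and $\tau=\lceil100B\rceil\le T$. In $\mathbb R^{k+3}$, with orthonormal basis $u_1,u_2,u_3,f_1,\dots,f_k$, take $\theta^*=0.04u_1+0.06u_2+0.8u_3$ and the following arms.

| Arm | $a$ | $s$ | $o$ | decoy $i\in[k]$ |
|---|---|---|---|---|
| Feature | $u_1/2$ | $u_2$ | $u_3/2$ | $3f_i/4$ |
| Reward | $0.02$ | $0.06$ | $0.4$ | $0$ |

The *common* list contains all arms, with $a$ first. With probability $1/(100\tau)$ the list is *rare*, which means that $a$ is replaced by a copy of $o$.

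An arm $x$ that has been pulled $\nu$ times has estimate $\mu(x)\,\nu\|x\|^2/(1+\nu\|x\|^2)$. An unpulled arm has width $\|x\|$. Since ties go to the first arm in the list, the history is always in one of three states.

* **(i) Neither $s$ nor $o$ has been pulled.** Candidate 0 chooses $a$ from the common list and $o$ from the rare list. Candidate 1 chooses $s$, whose index is $1$ while all others are at most $3/4$.
* **(ii) $s$ has been pulled and $o$ has not.** Candidate 0 chooses $s$, whose estimate is at least $0.03$. Candidate 1 cannot choose $o$, whose index is $1/2$, while some decoy is unpulled.
* **(iii) $o$ has been pulled.** Candidate 0 chooses $o$, whose estimate is at least $0.08$.

**Each candidate alone.** Candidate 0 is optimal from the first rare list onward, so its expected regret is at most $100\tau$.

Under candidate 1, the index of $o$ is always at least $0.4$, by the argument for Lemma 4(a). Any other arm with nine pulls has index at most $0.06+1/3<0.4$. So the regret is at most $4(k+2)$. Both bounds are $O(B)$.

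**The tuner enters state (ii).** Let $E$ be the event that the first $\tau$ lists are common and the tuner uses candidate 0 in all these rounds. Consider the sum in (3) for $\alpha=1$, up to round $\tau$. It equals $0.04\tau$ on $E$, and it is at least $-0.4\tau$ otherwise. Its expectation is at most $B\le0.01\tau$, so $\mathbb P(E)\le41/44$.

A rare list appears by round $\tau$ with probability at most $0.01$. Hence, with probability at least $3/44-0.01>1/20$, the tuner uses candidate 1 in state (i) and enters state (ii).

**The tuner seldom leaves state (ii).** Consider the sum in (3) for $\alpha=0$. By the description of the states, a term can be negative only at the first pull of $s$ or the first pull of $o$. The negative terms therefore sum to at least $-1$.

No decoy is pulled in state (i). So passing from (ii) to (iii) requires pulling all $k$ decoys in state (ii), and each such pull contributes $0.06$. The probability of this passage is at most

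$$\frac{B+1}{0.06k}<\frac1{40}.$$

Thus, with probability at least $1/40$, the tuner never pulls $o$. It then loses at least $0.34$ in every round, so $\mathbb E[R(T)]\ge0.34\,T/40\ge T/120$. ∎
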